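# Global Convergence of Positive-Unlabeled Learning from Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) classifiers are commonly trained by gradient descent on a non-convex sigmoid risk. On imbalanced data, training improves greatly when the positive class is reweighted from its prior $\pi$ to $\pi'=1/2$, and estimation error bounds do not explain why. We give an explanation through optimization. Suppose that the Bayes classifier is linear in a fixed feature map and that its two decision regions are connected. For linear models, kernel models and two-layer networks of any width, we prove that gradient flow converges either to the Bayes risk or to the risk of a constant classifier. At $\pi'=1/2$ the second outcome disappears, which gives a finite-sample guarantee for non-negative PU training itself. Every other value of $\pi'$ fails on some separable problem. For linear models on standardized sub-Gaussian data, too small a value fails whatever the labels are. For Gaussian halfspaces, the critical value is $\pi'=(1+o(1))/(2e\ln(1/\pi))$.

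## 1 Introduction

A fraud team typically holds a short list of confirmed cases and a large pool of unchecked accounts. It must learn from positive (P) and unlabeled (U) data, and the class that it cares about is rare. The standard method, nnPU [Kiryo *et al.*, 2017], trains on a non-negative version of the unbiased risk estimator of [du Plessis *et al.*, 2014].

When the class prior $\pi$ is small, nnPU tends to predict only the negative class [Jacovi *et al.*, 2021]. Su *et al.* [2021] proposed ImbalancednnPU, which simulates oversampling the positives to a proportion $\pi'$, and obtained much better F1 scores with $\pi'=1/2$. Their error bound shows no such advantage, and they asked for a theory that distinguishes $\pi$ from $\pi'$.

Earlier work does not supply one. Statistical analyses of PU learning [Kiryo *et al.*, 2017; Mansouri and Ben-David, 2025; Zavitsanos and Paliouras, 2026] concern risk estimators and their global minimizers, which training may never find. For the logistic loss on separable data, class weights do not change the limiting linear classifier [Soudry *et al.*, 2018; Byrd and Lipton, 2019]. Francazi *et al.* [2023] show that imbalance delays learning of the minority class. We show that, for the sigmoid loss, the weights can decide whether the limiting F1 score is zero or one.

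Global convergence results cover other settings. Diakonikolas *et al.* [2020] analyze a sigmoid surrogate for homogeneous halfspaces under Massart noise and well-behaved marginals. For leaky ReLU networks with a fixed output layer and a convex loss, Brutzkus *et al.* [2018] treat separable data, and Frei *et al.* [2021] obtain roughly the square root of the best linear error. We know of no earlier proof that finite networks reach the Bayes risk under the sigmoid loss, with both layers trained and overlapping classes.

Our proof borrows two ideas. Moving every hidden unit along the target direction comes from the perceptron argument of [Brutzkus *et al.*, 2018]. Weighting the gradient by the parameter norm comes from critical point theory [Cerami, 1978]. The new step is to move each unit in proportion to its own norm. The resulting derivative dominates a weighted total variation of the prediction *in the input*. Training therefore cannot stall while the decision boundary cuts through a connected Bayes region.

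We make three contributions.

- We determine the possible limits of the risk for every $\pi'$, and deduce global convergence at $\pi'=1/2$ (Theorem 1).
- We prove a finite-sample guarantee for ImbalancednnPU, including its non-negative correction. The numbers of iterations and P examples do not depend on $\pi$ (Theorem 2).
- We show that $1/2$ is the only ratio that always works (Theorem 3), and locate a sharp transition in $(\pi,\pi')$ (Theorem 4).

## 2 Methodology

### 2.1 Formulation and Background

Let $P_+$ and $P_-$ be the class-conditional distributions on $\mathbb R^d$. P data come from $P_+$, and U data from $\pi P_++(1-\pi)P_-$, where $0<\pi\le1/2$. We write $\mathbb E_+,\mathbb E_-,\mathbb E$ for the three expectations. A score $g$ predicts positive where $g>0$. Put $\sigma(u)=1/(1+e^{-u})$ and $q=\sigma\circ g$.

For $\pi'\in(0,1)$, the sigmoid risk of [Su *et al.*, 2021] is

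$$\mathcal R=\underbrace{\pi'\,\mathbb E_+[1-q]}_{\mathcal R_P}+\underbrace{(1-\pi')\,\mathbb E_-[q]}_{\mathcal R_N}=\pi'+\beta\,\mathbb E[q]-\alpha\,\mathbb E_+[q],\tag{1}$$

where $\beta=(1-\pi')/(1-\pi)$ and $\alpha=\pi'+\beta\pi$. The choice $\pi'=\pi$ gives the risk of nnPU.

Let $\mu=\pi'P_+-(1-\pi')P_-$ have Jordan decomposition $\mu_+-\mu_-$, with masses $M_+,M_-$, and put $|\mu|=\mu_++\mu_-$. Then $M_+-M_-=2\pi'-1$, and the risk and the Bayes risk are

$$\mathcal R=\pi'-\int q\,d\mu,\qquad \mathcal R^*=\pi'-M_+.\tag{2}$$

Hence $\mathcal R-\mathcal R^*=\int(1-q)\,d\mu_++\int q\,d\mu_-$, and the excess $\pi'$-weighted zero-one risk is at most twice this. If the classes do not overlap, then $\mathcal R^*=0$, and $\mathcal R\to0$ implies $\mathrm{F1}\to1$.

**Models.** Let $\phi$ be a $C^1$, 1-Lipschitz map from $\mathbb R^d$ to a separable Hilbert space. One of its coordinates is the constant 1, and $\mathbb E_\pm\|\phi\|^8\le L<\infty$. It may be $(1,x)$, a frozen backbone or a kernel feature map. We consider the *linear model* and the *network*

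$$g_\theta(x)=\langle w,\phi(x)\rangle,\qquad g_\theta(x)=b+\sum_{j=1}^m a_j\,\rho(\langle w_j,\phi(x)\rangle).$$

All parameters are trained, and the width $m$ is arbitrary. The activation $\rho$ is nondecreasing and $C^2$, with $|\rho(0)|,|\rho'|,|\rho''|\le1$. Softplus, tanh and smoothed ReLU qualify. A *zero start* means $w=0$ for the linear model, and $a=0,b=0$ for the network.

**Assumptions.** We use two conditions.

- **(A1)** Each of $\mu_\pm$ is carried by a nonempty connected $C^1$ submanifold $\Omega_\pm$ of $\mathbb R^d$, on which it has a density that is locally bounded away from zero. Any dimension is allowed, from a point to an open set.
- **(A2)** For some unit vector $w^*$, the function $f^*=\langle w^*,\phi\rangle$ is positive on $\Omega_+$ and negative on $\Omega_-$.

No margin or noise condition is imposed. For continuous class densities, (A1) says that the two open Bayes regions are nonempty and connected. In that case (A2) is automatic for a twice differentiable Matérn kernel, because $f^*$ can be taken to be a convergent sum of smooth bump functions.

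### 2.2 Algorithm

Let $\widehat P$ and $\widehat U$ denote averages over a P and a U mini-batch. The unbiased estimators of the two terms in Eq. (1) are

$$\widehat{\mathcal R}_P=\pi'\widehat P[1-q],\qquad \widehat{\mathcal R}_N=\beta\big(\widehat U[q]-\pi\widehat P[q]\big).$$

**Algorithm 1** (non-negative PU training). For $k=0,1,\dots,T-1$:

1. Take a P and a U mini-batch, with indices chosen independently of the data values.
2. If $\widehat{\mathcal R}_N(\theta_k)\ge0$, set $v_k=\nabla(\widehat{\mathcal R}_P+\widehat{\mathcal R}_N)(\theta_k)$.
3. Otherwise set $v_k=\nabla\widehat{\mathcal R}_P(\theta_k)$ (*clipping rule*) or $v_k=-\nabla\widehat{\mathcal R}_N(\theta_k)$ (*ascent rule*).
4. Set $\theta_{k+1}=\theta_k-\eta_kv_k$.

The clipping rule is gradient descent on $\widehat{\mathcal R}_P+\max(0,\widehat{\mathcal R}_N)$. The ascent rule is the one implemented in [Su *et al.*, 2021].

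The population counterpart is the gradient flow $\dot\theta=-\nabla\mathcal R(\theta)$. Since $0\le\mathcal R\le1$, it satisfies

$$\int_0^t\|\nabla\mathcal R(\theta_s)\|^2ds\le1,\qquad\|\theta_t\|\le\|\theta_0\|+\sqrt t.\tag{3}$$

The gradient is Lipschitz on bounded sets, so the flow exists for all time.

### 2.3 Theoretical Properties

Define

$$D(\theta)=(1+\|\theta\|)\,\|\nabla\mathcal R(\theta)\|,\qquad\chi_0(q)=q(1-q),\qquad\chi_1(q)=q(1-q)\ln\frac q{1-q}.$$

Both $\chi_0$ and $\chi_1$ extend continuously to $[0,1]$ and vanish at the endpoints.

**Lemma 1.** *Under (A1) and (A2), every $\theta$ satisfies*

$$\int\|\nabla_xq\|\,|f^*|\,d|\mu|\le D,\qquad\Big|\int\chi_0(q)\,d\mu\Big|\le D,\qquad\Big|\int\chi_1(q)\,d\mu\Big|\le D.$$

*Proof.* By Eq. (2), any direction $v$ with $\|v\|\le1+\|\theta\|$ satisfies

$$\Big|\int\sigma'(g)\,\langle\nabla_\theta g,v\rangle\,d\mu\Big|\le D.$$

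For the network, let $v$ move each $w_j$ by $\operatorname{sgn}(a_j)\|w_j\|w^*$. Then $\langle\nabla_\theta g,v\rangle=f^*(x)N(x)$, where

$$N(x)=\sum_j|a_j|\,\|w_j\|\,\rho'(\langle w_j,\phi(x)\rangle)\ \ge\ \|\nabla_xg(x)\|.$$

For the linear model, take $v=\|w\|w^*$ and $N=\|w\|$. Since $f^*d\mu=|f^*|\,d|\mu|$, the first inequality follows.

Moving the output bias gives $\langle\nabla_\theta g,v\rangle=1$, and scaling the output layer gives $\langle\nabla_\theta g,v\rangle=g$. These yield the other two inequalities. □

**Theorem 1.** *Assume (A1) and (A2). For either model, any $\pi'$ and any initialization, gradient flow satisfies*

$$\lim_{t\to\infty}\mathcal R(\theta_t)\in\{\mathcal R^*,\ \pi',\ 1-\pi'\}.$$

*In particular, if the risk ever falls below that of the best constant classifier, it converges to the Bayes risk.*

*Proof.* The risk is nonincreasing, so it has a limit. If $D(\theta_t)\ge c>0$ for all large $t$, then $\|\nabla\mathcal R(\theta_t)\|^2\ge c^2/(1+\|\theta_0\|+\sqrt t)^2$. This is not integrable, contrary to Eq. (3). So $D(\theta_{t_n})\to0$ for some $t_n\to\infty$. Let $q_n$ be the corresponding predictions.

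Cover $\Omega_+$ by countably many small coordinate balls, on each of which $|f^*|$ and the density are bounded below. By Lemma 1 and the Poincaré inequality, $q_n$ minus its average over a ball tends to zero in $L^1$ on that ball. The averages over two overlapping balls therefore differ by $o(1)$.

Pass to a subsequence along which one average converges, to $q_+$. By connectedness, all averages converge to $q_+$. Since $\mu_+$ is finite and has a density, $q_n\to q_+$ in $\mu_+$-measure. Along a further subsequence, $q_n$ converges in the same way to a constant $q_-$ on $\Omega_-$.

By bounded convergence and Lemma 1,

$$\lim\mathcal R=\pi'-M_+q_++M_-q_-,\qquad M_+\chi_i(q_+)=M_-\chi_i(q_-)\quad(i=0,1).\tag{4}$$

If one of $q_\pm$ lies in $(0,1)$, the equation for $i=0$ shows that both do. Dividing the two equations gives $q_+=q_-$. Then $M_+=M_-$, and the limit is $\pi'=1/2$.

Otherwise $(q_+,q_-)$ is $(1,0)$, $(0,0)$, $(1,1)$ or $(0,1)$. The limits are $\mathcal R^*$, $\pi'$, $1-\pi'$ and $\pi'+M_-$, respectively. The last exceeds $\mathcal R(\theta_0)$ and cannot occur. □

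A zero start has risk $1/2$ for every $\pi'$, while the best constant classifier has risk $\min(\pi',1-\pi')$. The two coincide exactly when $\pi'=1/2$. In that case any initial progress is enough.

**Corollary 1.** *Let $\pi'=1/2$ and assume (A1) and (A2). From a zero start with $\nabla\mathcal R(\theta_0)\ne0$, gradient flow converges to the Bayes risk. The gradient condition always holds for the linear model. It holds almost surely for the network if $\rho'>0$, the features are finite-dimensional, and $w_1$ is drawn from a density.*

*Proof.* The risk falls below $1/2$ immediately, so Theorem 1 applies. For the linear model, $-\langle\nabla\mathcal R(0),w^*\rangle=\frac14\int|f^*|\,d|\mu|>0$. For the network, $-\partial_{a_1}\mathcal R=\frac14\int\rho(\langle w_1,\phi\rangle)\,d\mu$ is strictly increasing as $w_1$ moves along $w^*$. It vanishes at most once on each such line, hence only on a null set. □

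**Connectedness cannot be dropped.** Let $P_+$ put mass $4/5$ on $(1,0)$ and $1/5$ on $(-2,1)$, and let $P_-$ be its reflection through the origin. The vector $(1,3)$ separates the classes. For the balanced linear flow from zero with $\phi(x)=(1,x)$, the bias stays zero, and

$$\dot w_2=\tfrac15\sigma'(w_2-2w_1),\qquad\dot w_1-\dot w_2=\tfrac45\sigma'(w_1)-\tfrac35\sigma'(w_2-2w_1).$$

Both expressions are positive when $0\le w_2\le w_1$. That region is therefore invariant, and $(-2,1)$ is misclassified forever.

**Finite samples.** To obtain rates, we quantify (A1). Let $h\in(0,1]$ be a constant such that, for both signs and all $C^1$ functions $q:\mathbb R^d\to[0,1]$,

$$\int\|\nabla q\|\,|f^*|\,d\mu_\pm\ \ge\ h\int|q-\bar q_\pm|\,d\mu_\pm,\tag{5}$$

where $\bar q_\pm$ is the mean of $q$ under $\mu_\pm/M_\pm$. At $\pi'=1/2$, this weighted Cheeger constant does not involve $\pi$. For the linear model, read $m=1$ below.

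**Theorem 2.** *Let $\pi'=1/2$, and assume (A1), (A2) and Eq. (5). Take a zero start with nonzero gradient. For $\varepsilon,\delta\in(0,1)$, put*

$$K=2+m+L+\|\theta_0\|+\|\nabla\mathcal R(\theta_0)\|^{-1}+\varepsilon^{-1}.$$

*There are step sizes in $(0,1]$ and integers $n,T\le K^{O(1/h)}\delta^{-O(1)}$, all independent of $\pi$, such that Algorithm 1 satisfies*

$$\min_{k\le T}\mathcal R(\theta_k)\le\mathcal R^*+\varepsilon$$

*with probability at least $1-\delta$ in each of the following settings.*

*(a) The clipping rule is used, and all mini-batches have at least $n$ points. Data may be reused.*

*(b) The ascent rule is used, with fresh mini-batches of $n$ P points and $\lceil n/\pi\rceil$ U points.*

*For the linear model, if $\Gamma=\int|f^*|^{-1/2}d|\mu|$ is finite, one can take $n,T\le\operatorname{poly}(K,\Gamma,1/h,1/\delta)$.*

The proof is in the supplementary section.

For example, let $P_\pm=\mathcal N(\pm re_1,I)$ with $r>0$, $\phi(x)=(1,x)$ and $f^*=x_1$. Under $\mu_+$, the first coordinate has density $p(z)\propto e^{-z^2/2}\sinh(rz)$ on $z>0$. Here $\int_0^zp\le C_rzp(z)$ for $z\le1$, and $\int_z^\infty p\le C_rzp(z)$ for $z\ge1$. So replacing $q$ by its average over $x_1\in[1,2]$ changes it in $L^1(\mu_+)$ by at most a constant times the left side of Eq. (5). The Gaussian $L^1$ Poincaré inequality handles the remaining coordinates. Thus $h$ can be chosen to depend only on $r$, and for fixed $r$ the bound is polynomial in $K$ for networks too.

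## 3 Comparison with Other Ratios

Throughout this section, $\phi(x)=(1,x)$. We first show that no other ratio enjoys the guarantee above.

**Theorem 3.** *Fix $\pi$, $\pi'\ne1/2$, $m$ and $W\ge1$. There is a one-dimensional problem whose classes are two distinct points and which has the following property. Run Algorithm 1 from a zero start, on the linear model or on a softplus network of width $m$ with initial hidden weights in $[-W,W]$. For either rule, any mini-batches and any step sizes in $(0,1]$, every iterate gives both classes the same label.*

This problem satisfies (A1), (A2) and Eq. (5) with $h=1$, so balanced training solves it.

*Proof.* Put the class with the larger weight at $x_1=1$ and the other at $x_2=1+c$, where $c\in(0,1]$ will be small. If $\pi'>1/2$, replace $g$ by $-g$. Up to an additive constant, every mini-batch objective $\widehat{\mathcal R}_P+\widehat{\mathcal R}_N$ then has the form

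$$A\,\sigma(g(x_1))-A'\sigma(g(x_2)),\qquad0\le A\le\alpha+\beta,\qquad A-A'=|1-2\pi'|.$$

So $A'\le(1-\iota)A$, where $\iota=|1-2\pi'|/(\alpha+\beta)\in(0,1)$. Fix $\tau>0$ with $(1-\iota)e^{2\tau}\le1-\iota/2$ and $e^\tau<1/\pi$. We prove by induction that

$$g(x_1)\le0,\qquad g(x_2)\le0,\qquad g(x_2)\le g(x_1)+\tau.\tag{6}$$

In the original sign convention, Eq. (6) gives $\widehat U[q]\ge e^{-\tau}\widehat P[q]$. So the non-negative correction is inactive. It also gives $s_2\le e^\tau s_1$ for $s_i=\sigma'(g(x_i))$. Put $S=As_1+\max(-A',0)s_2>0$. Whenever $0<y_2\le e^\tau y_1$,

$$\tfrac\iota2S\min(y_1,y_2)\le As_1y_1-A's_2y_2\le S\max(y_1,y_2).\tag{7}$$

For the linear model, take $1+c\le e^\tau$ and apply Eq. (7) with $y_i=1$ and with $y_i=x_i$. Both weights decrease from zero, which preserves Eq. (6).

For the network, write $u_j(x)=w_{j0}+w_{j1}x$. Add to the induction hypothesis that $a_j,b$ have never increased and $w_{j0},w_{j1}$ have never decreased. Below, $C$ depends only on $\pi,\pi',W$.

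We have $u:=u_j(x_1)\ge-2W$ and $u_j(x_2)\le u+c(u+W)$. The logarithmic derivatives of $\rho$ and $\rho'$ on $[u,\infty)$ are at most $C/(1+|u|)$. For small $c$, Eq. (7) therefore applies to each of

$$y_i=1,\qquad\rho(u_j(x_i)),\qquad\rho'(u_j(x_i)),\qquad x_i\rho'(u_j(x_i)).$$

So all parameters move in the claimed directions, and $g<0$ after the step.

Only units with $w_{j1}<0$ contribute positively to $g(x_2)-g(x_1)$, each by at most $cW|a_j|$. For such a unit, $w_{j1}$ has increased by less than $W$ in total, and $\rho'\ge\sigma(-3W)$ has held at both points. By Eq. (7), its increments at each step so far satisfy

$$\Delta w_{j0}\le\eta S|a_j|\le C\Delta w_{j1}.$$

Hence $w_{j0}\le C$, and so $\Delta|a_j|\le C\eta S\le C$. Once $|a_j|\ge1$, we also have $\Delta|a_j|\le C\Delta w_{j1}$. It follows that $|a_j|\le C$. Thus $g(x_2)-g(x_1)\le Cmc\le\tau$ for small $c$, which completes the induction. □

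The linear case uses only the signs of the gradient coordinates. It therefore also covers momentum and Adam without weight decay.

Theorem 3 concerns a worst case. Under severe imbalance, failure occurs for every labeling of standardized data.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $\kappa\ge1$. For all $\pi\le\pi_0(\varepsilon,\kappa)$, in every dimension, the linear gradient flow from zero behaves as follows.*

*(a) Suppose that $\mathbb E[x]=0$, $\mathbb E[xx^\top]=I$ and $\mathbb E[e^{v\cdot x}]\le e^{\kappa^2\|v\|^2/2}$ for all $v$. Whatever the labels are, $\mathrm{F1}\to0$ if*

$$\pi'\le\frac{1-\varepsilon}{2e\kappa^2\ln(1/\pi)}.$$

*(b) Suppose that $x$ is standard Gaussian, so that (a) holds with $\kappa=1$, and that the positive class is a halfspace. Then $\mathrm{F1}\to1$ if*

$$\frac{1+\varepsilon}{2e\ln(1/\pi)}\le\pi'\le\frac12.$$

For small $\pi$, the nnPU choice $\pi'=\pi$ falls under (a).

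*Proof.* Write $g=w\cdot x+b$. The notation $o(1)$ refers to $\pi\to0$.

**(a)** Put $z_0=\kappa\sqrt{2\ln(1/\pi)}$, $A=z_0\|w\|$, $k=\tanh(-b/2)$ and $r(u)=\sigma'(b+u)/\sigma'(b)$. Log-concavity of $\sigma'$ and the bound $|\sigma'''|\le\sigma'$ give

$$r(u)\le e^{ku},\qquad|r(u)-1-ku|\le u^2e^{|u|}.$$

Change time by $ds=\beta\sigma'(b)\,dt$. With $\lambda=\alpha/\beta$ and $r=r(w\cdot x)$, the flow becomes

$$b'=-\mathbb E[r]+\lambda\mathbb E_+[r],\qquad w'=-\mathbb E[xr]+\lambda\mathbb E_+[xr].$$

The hypothesis gives $\lambda z_0^2\le(1-\varepsilon)/e+o(1)$.

Suppose that $0\le A\le k$. Let $z=v\cdot x$, where $v$ is the unit vector along $w$, or along $w'$ when $w=0$. Then

$$\mathbb E[r]=1+o(1),\qquad z_0\mathbb E[zr]=kA+o(1).$$

For $u\ge z_0$, we have $P_+(z>u)\le e^{-u^2/2\kappa^2}/\pi\le e^{-z_0(u-z_0)/\kappa^2}$. Consequently $\mathbb E_+[r]=O(1)$ and $\mathbb E_+[zr]\le(1+o(1))z_0e^{kA}$. Uniformly in this region,

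$$b'=-1+o(1),\qquad k'=\tfrac12(1-k^2)+o(1),\qquad A'\le(1-\varepsilon)e^{kA-1}-kA+o(1).$$

On the boundary $A=k$, use $e^{k^2-1}-k^2\le\frac12(1-k^2)^2\le\frac12(1-k^2)$. This gives $A'-k'\le-\varepsilon/e+o(1)<0$. The flow starts at $A=k=0$, so $A\le k<1$ forever.

The new time is unbounded, since otherwise $b$ would be bounded and $ds/dt$ bounded below. Thus $b\to-\infty$ while $w$ stays bounded, and the recall tends to zero.

**(b)** By Corollary 1, we may assume $\pi'<1/2$. Let the positive class be $\{z>z_0\}$, where now $z=x_1$ and $z_0^2=(2+o(1))\ln(1/\pi)$. By symmetry, $g=az+b$ along the flow. Also $a\ge0$, because $\dot a=\sigma'(b)\int z\,d\mu>0$ at $a=0$.

We first show that $\psi(a)=\int e^{az}d\mu$ has positive derivative on $[0,\infty)$. We have $\beta\le1$ and

$$\psi'(a)\ge\pi'z_0e^{az_0}-\beta\,\mathbb E[ze^{az};z<z_0].$$

Divide the last expectation by $z_0e^{az_0}$. For $a\ge z_0$, the quotient is at most $\mathbb E[e^{z_0(z-z_0)}]=e^{-z_0^2/2}$. For $a\le z_0$, it is at most $(a/z_0)e^{a^2/2-az_0}$. The latter is at most $(1+o(1))/(ez_0^2)$ when $a\le z_0^{-1/2}$, and at most $e^{-\sqrt{z_0}/2}$ otherwise. All these bounds are below $\pi'$, as required.

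By Theorem 1, the limiting risk is $0$ or $\pi'$. Suppose that it is $\pi'$. Then $J=\int q\,d\mu\le0$ at all times, and the proof of Theorem 1 gives times $t_n\to\infty$ at which $q\to0$ in measure. Since $q$ is nondecreasing in $z$,

$$\dot b=\int q(1-q)\,d\mu\le(1-q(z_0))J\le0.$$

Along $t_n$, we have $b\le g(z_0+1)\to-\infty$. Hence $b$ decreases to $-\infty$. For large $n$, at time $t_n$,

$$0\ge J\ge e^{g(z_0)}\big(\tfrac12e^a\mu_+(z\ge z_0+1)-1\big).$$

So $a(t_n)$ is bounded by some $a_1$. Choose $a_2>a_1$ with $\psi(a_2)>0$.

As $b\to-\infty$, uniformly for $a\in[0,a_2]$,

$$e^{-b}J\to\psi(a),\qquad e^{-b}\dot b\to\psi(a),\qquad e^{-b}\dot a\to\psi'(a).$$

After a sufficiently late $t_n$, the first limit prevents $a$ from reaching $a_2$. The other two give $\dot a\ge c|\dot b|$ for some $c>0$, which forces $a\to\infty$. This contradiction shows that the risk tends to zero. □

## 4 Conclusion

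Rebalancing changes which classifier PU training reaches. Under (A1) and (A2), the only suboptimal limiting risks are those of constant classifiers, and $\pi'=1/2$ is the one ratio that always avoids them from a zero start. This gives the separation between $\pi$ and $\pi'$ that Su *et al.* asked for, even on problems where both objectives have the same Bayes classifier.

The convergence results cover two trainable layers and plain gradient steps. They do not cover the 13-layer network trained with Adam in the experiments of Su *et al.* We also do not know whether $1/h$ can be removed from the exponent for networks, as it can for linear and kernel models.

## Supplementary: Proof of Theorem 2

Here $\pi'=1/2$, so $M_+=M_-=:M=1/2-\mathcal R^*$. Write $\mathcal E=\mathcal R-\mathcal R^*$. The letters $c,c_0,C$ denote positive absolute constants.

**Lemma 2.** *If $\mathcal E\le M$, then $D\ge c_0h\min(\mathcal E,M-\mathcal E)$.*

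*Proof.* Put $\ell=\bar q_+-\bar q_-$ and $s=(\bar q_++\bar q_-)/2$. Then $\mathcal E=M(1-\ell)$ and $\ell\in[0,1]$. Let $V=D/(hM)$. By Lemma 1 and Eq. (5), the mean absolute deviations of $q$ under $\mu_\pm/M$ sum to at most $V$. The two means of each $\chi_i(q)$ also differ by at most $V$. We must show that $\min(\ell,1-\ell)\le CV$.

Since $\chi_0$ is 1-Lipschitz,

$$\ell\,|1-2s|=|\chi_0(\bar q_+)-\chi_0(\bar q_-)|\le2V.$$

This suffices unless $s\in(3/8,5/8)$, which we now assume.

If $\ell\le1/2$, then $\bar q_\pm\in[1/8,7/8]$. The function $\chi=\chi_1-\chi_0\ln\frac s{1-s}$ is bounded on $[0,1]$ and smooth inside, so $|\chi(q)-\chi(\bar q_\pm)|\le C|q-\bar q_\pm|$. Therefore

$$CV\ge\chi(\bar q_+)-\chi(\bar q_-)\ge\tfrac7{64}\Big(\ln\tfrac{\bar q_+}{1-\bar q_+}-\ln\tfrac{\bar q_-}{1-\bar q_-}\Big)\ge\tfrac7{16}\ell.$$

If $\ell>1/2$, then $\bar q_+>5/8$ and $\bar q_-<3/8$. Considering $q\ge9/16$ and $q<9/16$ separately gives $\chi_1(q)\ge c(1-q)-C|q-\bar q_+|$. Symmetrically, $-\chi_1(q)\ge cq-C|q-\bar q_-|$. Integrating and adding yields $c(1-\ell)\le CV$. □

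**Step 1: Sampling error.** Fix $B\ge K$. On the ball $\|\theta\|\le B+1$, some $H=\operatorname{poly}(K,B)\ge1$ bounds $\|\nabla\mathcal R\|$, the Lipschitz constant of $\nabla\mathcal R$, and $(\mathbb E_\pm\|\nabla_\theta g\|^2)^{1/2}$.

For a unit direction $v$, both $q_\theta(x)$ and $\langle v,\nabla_\theta q_\theta(x)\rangle$ are functions of at most $4m+2$ linear forms in $(\theta,v)$. These are the output parameters, the preactivations, and their counterparts in $v$. On the relevant range, the Lipschitz constant is at most $\operatorname{poly}(K,B)\|\phi(x)\|^3$.

We use the vector contraction inequality [Maurer, 2016]. For $\Lambda_i$-Lipschitz functions $F_i$, vectors $\zeta_i$ depending on a common parameter, and independent random signs,

$$\mathbb E\sup\sum_i\epsilon_iF_i(\zeta_i)\le\sqrt2\,\mathbb E\sup\sum_{i,l}\epsilon_{il}\Lambda_i\zeta_{il}.$$

Together with symmetrization and $\beta\le1$, this bounds the expected uniform errors of $\widehat{\mathcal R}_P$, $\widehat{\mathcal R}_N$ and their gradients by $\operatorname{poly}(K,B)/\sqrt n$. By Markov's inequality and a union bound, $n=\operatorname{poly}(K,B,T,1/\xi,1/\delta)$ makes all these errors at most $\xi$ for all $T$ mini-batches, with probability at least $1-\delta/2$.

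On this event, $\widehat{\mathcal R}_N<0$ implies $\mathcal R_N\le\xi$. Since $\sigma'(g)\le\sqrt q$, Cauchy–Schwarz then gives $\|\nabla\mathcal R_N\|\le H\sqrt\xi$. Put $\xi'=2\xi+H\sqrt\xi$. Each step taken in the ball is of one of two kinds:

- an *idle step*, where the ascent rule is triggered and $\|v_k\|\le\xi'$;
- a *descent step*, where $\|v_k-\nabla\mathcal R\|\le\xi'$.

If $\eta\le1/(2H)$ and $\xi'\le\|\nabla\mathcal R\|/4$, smoothness shows that a descent step satisfies

$$d_k:=\mathcal E_k-\mathcal E_{k+1}\ge\tfrac\eta3\|\nabla\mathcal R\|^2,\qquad\|\theta_{k+1}-\theta_k\|\le\tfrac54\eta\|\nabla\mathcal R\|.\tag{8}$$

**Step 2: Parameters.** The first step is a descent step, since $q\equiv1/2$ at the start. Apply Eq. (8) to it, using the smoothness bound on the ball of radius $K$ and $\eta_0=1/\operatorname{poly}(K)$. This gives $\|\theta_1\|\le K$ and $\mathcal E_1\le M-2\Delta$, for some $\Delta=1/\operatorname{poly}(K)\le\varepsilon$.

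For all later steps, take

$$B=3(1+K)\Delta^{-16/(c_0h)},\qquad\eta=\frac\Delta{2H^2},\qquad\gamma=\frac{c_0h\Delta}{1+B}.$$

Let $T_0=\lceil3/(\eta\gamma^2)\rceil$ and $T=\lceil C(T_0+\ln(2/\delta))\rceil$. The tolerance $\xi$ is chosen last, as a sufficiently small inverse polynomial in these quantities. By Lemma 2, $\|\nabla\mathcal R\|\ge\gamma$ on

$$\mathcal G=\{\theta:\|\theta\|\le B,\ \Delta\le\mathcal E\le M-\Delta\}.$$

Suppose that $\mathcal E_k\ge\Delta$ for all $k\le T$, since otherwise we are done.

**Step 3: The iterates stay in $\mathcal G$.** We argue by induction on $k\ge1$. Descent steps decrease $\mathcal E$, and all idle steps together increase it by at most $TH\eta\xi'\le\Delta$. So $\mathcal E\le M-\Delta$ is preserved.

To control the norm, consider

$$\Phi=\ln(1+\|\theta\|)+\frac8{c_0h}\ln\frac{\mathcal E}{M-\mathcal E},$$

and put $m_k=\min(\mathcal E_k,M-\mathcal E_k)$. In a descent step, Eq. (8) and Lemma 2 show that the first term increases by at most $4d_k/D\le4d_k/(c_0hm_k)$. Our step size ensures $d_k\le\Delta\le m_k$, so the second logarithm decreases by at least $d_k/(2m_k)$. Thus $\Phi$ does not increase.

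Idle steps increase $\Phi$ by at most $T\eta\xi'(1+16H/(c_0h\Delta))\le1$ in total. The second logarithm lies in $[\ln\Delta,-\ln\Delta]$. Hence $1+\|\theta_k\|\le e(1+K)\Delta^{-16/(c_0h)}\le B$.

**Step 4: Counting descent steps.** Each descent step in $\mathcal G$ lowers the risk by at least $\eta\gamma^2/3$. So fewer than $T_0$ can occur. Under the clipping rule, every step is a descent step. This contradiction proves (a).

For (b), condition on an iterate in $\mathcal G$. Let $X$ be $\widehat U[q]-\pi\widehat P[q]$ minus its mean, which is nonnegative. Then $X$ is a sum of independent centered terms bounded by $\pi/n$. Since $\mathbb E_+[q]-\mathbb E_-[q]=1-2\mathcal R\ge2\Delta$, taking $n\ge\Delta^{-2}$ gives

$$\mathbb E X^2\ge\frac{4\pi(1-\pi)\Delta^2}{\lceil n/\pi\rceil}\ge\frac{\pi^2\Delta^2}n\ge\frac{\pi^2}{n^2}.$$

Therefore $\mathbb EX^4\le4(\mathbb EX^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

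$$\Pr(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{16}.$$

So each step in $\mathcal G$ avoids the ascent rule with conditional probability at least $1/16$. By a Chernoff bound, staying in $\mathcal G$ until time $T$ with fewer than $T_0$ such steps has probability at most $\delta/2$. This proves (b).

**Step 5: The linear model.** Only the choice of $B$ and the norm bound in Step 3 change. We have $|g|\sigma'(g)\le C\sigma'(g)^{1/3}$ and $\int\sigma'(g)|f^*|\,d|\mu|=-\langle\nabla\mathcal R,w^*\rangle$. Hölder's inequality gives

$$-\langle w,\nabla\mathcal R\rangle\le C\,\Gamma^{2/3}\|\nabla\mathcal R\|^{1/3}.$$

By Eq. (8), a descent step from $\mathcal G$ increases $\|w\|^2$ by at most $C(1+\Gamma^{2/3}\gamma^{-5/3})d_k+2\eta B\xi'$. The $d_k$ sum to at most 1, and for small $\xi$ the error terms and idle steps contribute at most 1. Hence

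$$\|w_k\|^2\le K^2+C+C\,\Gamma^{2/3}\Big(\frac{1+B}{c_0h\Delta}\Big)^{5/3}.$$

Since $5/3<2$, this is below $B^2$ for some $B=\operatorname{poly}(K,\Gamma,1/h)$. The remaining steps are unchanged. □

## References

[Brutzkus *et al.*, 2018] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. In *ICLR*, 2018.

[Byrd and Lipton, 2019] J. Byrd and Z. C. Lipton. What is the effect of importance weighting in deep learning? In *ICML*, 2019.

[Cerami, 1978] G. Cerami. Un criterio di esistenza per i punti critici su varietà illimitate. *Rend. Ist. Lombardo Sci. Lett. A*, 112:332–336, 1978.

[Diakonikolas *et al.*, 2020] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In *COLT*, 2020.

[du Plessis *et al.*, 2014] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

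[Francazi *et al.*, 2023] E. Francazi, M. Baity-Jesi, and A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. In *ICML*, 2023.

[Frei *et al.*, 2021] S. Frei, Y. Cao, and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. In *ICML*, 2021.

[Jacovi *et al.*, 2021] A. Jacovi, G. Niu, Y. Goldberg, and M. Sugiyama. Scalable evaluation and improvement of document set expansion via neural positive-unlabeled learning. In *EACL*, 2021.

[Kiryo *et al.*, 2017] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NIPS*, 2017.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. *arXiv*, 2507.07354, 2025.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

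[Soudry *et al.*, 2018] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

[Su *et al.*, 2021] G. Su, W. Chen, and M. Xu. Positive-unlabeled learning from imbalanced data. In *IJCAI*, 2021.

[Zavitsanos and Paliouras, 2026] E. Zavitsanos and G. Paliouras. Focused PU learning from imbalanced data. *arXiv*, 2605.14467, 2026.
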